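# Solving Noisy Abel-Type Equations with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution equation of the first kind on $[0,1]$ is considered in which neither the input nor the kernel is known, and only $n$ noisy values of a single output are available. The kernel is completely monotone and integrable at the origin, as the Abel kernels are. The input is a probability density that vanishes on a final stretch of the interval. We show that the output determines both. For kernels whose size is bounded above and below, and inputs in a sufficiently large Sobolev ball of order $s$, the minimax mean integrated squared error is of exact order $(\log n)^{-2\min(s,1)}$. If the input is also known to end abruptly, in the sense of a doubling condition, the local minimax error at pairs well inside the class is $\exp\{-(2\kappa+o(1))\sqrt{\log n}\}$. The constant $\kappa$ is given explicitly by the time at which the input ends and the zeros of its Laplace transform. The upper bounds require errors with finite variance. The lower bounds also require finite Fisher information.

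## 1. INTRODUCTION

The statistical theory of the equation
$$g(x)=(k*f)(x)=\int_0^x k(x-y)f(y)\,dy,\qquad 0\le x\le 1, \tag{1.1}$$
is well developed when the kernel $k$ is known. For kernels of finite order, the methods of Donoho [6], of Garza, Hall, and Ruymgaart [7], and of Abramovich, Pensky, and Rozenholc [1] recover a smooth input with a mean integrated squared error (MISE) that decays like a power of the sample size.

Much less is known when $k$ is not given. It is observed in [7, Sec. 3] that even the index of the Abel kernel $t^{-\alpha}$ cannot be identified, because part of the fractional integration can be absorbed in the input. Which restrictions on the input would cure this is left open there. In models of relaxation and diffusion, moreover, the power law is itself an idealization. Often one knows only that the kernel is a superposition of decaying exponentials, that is, completely monotone.

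Most work on unknown kernels uses additional information. Hoffmann and Reiss [9] and Vareschi [16] have separate noisy observations of the operator. Avdonin and Pandolfi [2] identify a relaxation kernel from two boundary measurements. In density deconvolution from a single sample, Butucea and Matias [4] leave one parameter of the kernel unknown, Meister [12] knows its Fourier transform near the origin, and Delaigle and Hall [5] assume that it is symmetric. Gassiat, Le Corff, and Lehéricy [8] need at least two dimensions and a product structure. None of these assumptions holds for (1.1) with a general completely monotone kernel.

In this paper we show that one simple restriction restores the identifiability of the whole kernel. It suffices that the input be nonnegative and be switched off before the record ends. When the true kernel is an Abel kernel, even nonnegativity is unnecessary.

We then determine how accurately a nonnegative input can be recovered. Suppose that it ends abruptly at an unknown time $a<1$, and let $F$ be its Laplace transform. The best possible MISE is then $\exp\{-(2\kappa+o(1))\sqrt{\log n}\}$, in the local minimax sense of Theorem 3.2, where
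$$\kappa=2\sqrt{\frac{1-a}{\pi}}\ \min\{\operatorname{Re}\sqrt z: F(z)=0\}. \tag{1.2}$$
This is faster than every power of $\log n$ and slower than every power of $n$. If the input may fade out gradually, the minimax MISE over a large Sobolev ball of order $s$ is of order $(\log n)^{-2\min(s,1)}$. To our knowledge, neither the identifiability nor either rate has been established before.

Some ingredients have precedents. Separating two convolution factors through the zeros of their transforms goes back to Lane and Bates [11], who work in several dimensions. Janno and Kian [10] exploit the memory of a fractional equation after its source has been switched off. The arcsine exponent in the proof of Lemma 2.2 also governs the extrapolation of completely monotone functions; see Brown and Grabovsky [3].

Section 2 contains the model, the identifiability theorem, and the estimator. Inputs that end abruptly are treated in Section 3, and general inputs in Section 4.

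## 2. PRELIMINARIES

By a *kernel* we mean a function
$$k(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda),\quad t>0,\qquad 0<\int\frac{\mu(d\lambda)}{1+\lambda}<\infty, \tag{2.1}$$
where $\mu$ is a positive measure. These are the nonzero completely monotone functions that are integrable at $0$. Kernels and inputs vanish for $t<0$. We write $\|\cdot\|$ for the norm of $L^2([0,1])$ and put $Jk(t):=\int_0^tk$.

Laplace transforms are denoted by capital letters. Thus $K(p)=\int(p+\lambda)^{-1}\mu(d\lambda)$ is holomorphic in $\Omega:=\mathbb C\setminus(-\infty,0]$. Conversely, a holomorphic function on $\Omega$ is the transform of a kernel if it is positive on $(0,\infty)$, tends to $0$ at $+\infty$, and has nonpositive imaginary part in the upper half-plane [14, Chap. 7].

Square roots and arguments are principal. Put $\gamma(p):=\cos(\frac12\arg p)$, with $\gamma=0$ on $(-\infty,0]$. Then $\operatorname{Re}\sqrt p=\gamma(p)|p|^{1/2}$ and $|\operatorname{Im}p|\le2\gamma(p)|p|$.

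**Lemma 2.1.** *For $p\in\Omega$ we have $\operatorname{Re}(\sqrt p\,K(p))>0$ and*
$$\frac{\gamma(p)K(1)}{1+|p|}\le|K(p)|\le\frac{(1+|p|^{-1})K(1)}{\gamma(p)}. \tag{2.2}$$

**Proof.** The number $(p+\lambda)/\sqrt p$ has real part $\gamma(p)(|p|+\lambda)/|p|^{1/2}$ and modulus at most $(|p|+\lambda)/|p|^{1/2}$. Hence
$$\operatorname{Re}\frac{\sqrt p}{p+\lambda}\ge\frac{\gamma(p)|p|^{1/2}}{|p|+\lambda},\qquad \frac1{|p+\lambda|}\le\frac1{\gamma(p)(|p|+\lambda)}.$$
Integrate with respect to $\mu$. ∎

We call a kernel *strict* if, for some $0<\varepsilon\le1/2$,
$$\varepsilon\arg p\le-\arg K(p)\le(1-\varepsilon)\arg p,\qquad \operatorname{Im}p>0. \tag{2.3}$$
Every kernel satisfies (2.3) with $\varepsilon=0$. The Abel kernel $t^{-\alpha}/\Gamma(1-\alpha)$, $0<\alpha<1$, has $K(p)=p^{\alpha-1}$ and is strict. So is every finite positive combination of Abel kernels.

For two pairs $(k_0,f_0)$ and $(k_1,f_1)$ we always write
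$$d:=J(k_1*f_1-k_0*f_0),\quad \Delta:=K_1F_1-K_0F_0,\quad R:=\frac{K_0}{K_1},\quad h:=\frac{F_1}{F_0}. \tag{2.4}$$
By Lemma 2.1, $R$ has no zeros in $\Omega$ and $|\arg R|<\pi$. The function $Jk(t)=\int\lambda^{-1}(1-e^{-\lambda t})\mu(d\lambda)$ extends continuously to $\operatorname{Re}t\ge0$ and is holomorphic in the interior, with
$$|Jk(t)|\le(2+|t|)K(1). \tag{2.5}$$
If both inputs vanish beyond $a$, then $d$ therefore extends holomorphically from $(a,\infty)$ to $\operatorname{Re}t>a$.

**Theorem 2.1.** *Let $k_0,k_1$ be kernels. Let $f_0,f_1$ be nonzero integrable functions vanishing outside $[0,b]$, where $b<1$. Assume either that both inputs are nonnegative or that $k_0$ is strict. If $k_0*f_0=k_1*f_1$ almost everywhere on $[0,1]$, then $f_1=cf_0$ and $k_0=ck_1$ for some $c>0$.*

**Proof.** The function $d$ vanishes on $[0,1]$, and hence on $[0,\infty)$ by analyticity. Thus $\Delta=0$, and $h$, which is meromorphic in $\mathbb C$, coincides with $R$ on $\Omega$.

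If the inputs are nonnegative, then $h>0$ on the real axis and $|\arg h|<\pi$ off it. If $k_0$ is strict, then $|\arg h|\le(1-\varepsilon)\pi$ on the dense set $\Omega$. In either case $h$ omits all negative values, so it is constant by Picard's theorem. ∎

**Remark 2.1.** Each hypothesis has a role.

(a) For $b=1$ the conclusion fails by the observation in [7].

(b) For signed inputs and general kernels it also fails. If $\varphi$ is smooth with support in $(0,b)$, then $e^{-\lambda t}*(\varphi'+\lambda\varphi)=\varphi$ for every $\lambda$.

(c) Complete monotonicity cannot be replaced by sign conditions on finitely many derivatives. Let $k_0$ be an Abel kernel, let $f_0$ be uniform on $[0,b]$, and let $z=2\pi i/b$, so that $F_0(z)=0$. For $z'$ close to $z$, put
$$S(p)=\frac{(p-z')(p-\bar z')}{(p-z)(p-\bar z)},\qquad F_1=SF_0,\qquad K_1=K_0/S.$$
Then $f_1$ is positive on $[0,b]$ and vanishes beyond $b$, and the outputs agree. The difference $k_1-k_0$ is $t^{1-\alpha}$ times an entire function that tends to $0$ locally uniformly as $z'\to z$. So any prescribed number of derivatives of $k_1$ alternate in sign on $(0,1]$.

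We turn to the statistical model. Fix $0<b<1$, $s>0$, and $M>1$, and write $\|f\|_s^2:=(2\pi)^{-1}\int(1+\omega^2)^s|F(i\omega)|^2d\omega$. Define
$$\mathcal K:=\{k: M^{-1}\le K(1)\le M\},\qquad \mathcal F:=\Big\{f\ge0:\ \operatorname{supp}f\subset[0,b],\ \int f=1,\ \|f\|_s\le M\Big\}. \tag{2.6}$$
The normalization of $f$ removes the factor $c$ in Theorem 2.1. For $s<1/2$ the inputs may have jumps. As in [7], we observe $n$ independent copies of $(X,Y)$, where
$$Y=(k*f)(X)+\xi. \tag{2.7}$$
Here $X$ is uniform on $(0,1)$, and $\xi$ is independent of $X$ with mean $0$ and finite variance. Generic constants $0<c,C<\infty$ may depend on these fixed quantities.

The integrated output is estimated without bias by $G_n(t):=n^{-1}\sum_iY_i1\{X_i\le t\}$. Given $\mathcal G\subset\mathcal F$, the *minimum distance estimator* $(\hat k,\hat f)$ over $\mathcal K\times\mathcal G$ is a pair that minimizes
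$$\sup_{0\le t\le1}|G_n(t)-J(\hat k*\hat f)(t)| \tag{2.8}$$
to within $1/n$. It can be chosen measurably from a countable set.

Symmetrization and Doob's inequality give $\mathbb E\sup_{[0,1]}|G_n-J(k*f)|^2\le16\,\mathbb EY^2/n\le C/n$. Put $L_n:=\frac12\log n-(\log n)^{3/4}$. Chebyshev's inequality then yields, uniformly on $\mathcal K\times\mathcal G$,
$$\mathbb P\Big\{\sup_{[0,1]}|J(\hat k*\hat f-k*f)|>e^{-L_n}\Big\}\le C\exp\{-2(\log n)^{3/4}\}. \tag{2.9}$$
The right side is negligible compared with all rates below, and our losses are bounded. The upper bounds thus reduce to deterministic estimates, which start from the next lemma.

**Lemma 2.2.** *Let $k_0,k_1\in\mathcal K$, and let $f_0,f_1$ be probability densities on $[0,a]$, $a<1$. Suppose that $|d|\le e^{-L}$ on $[0,1]$, with $L\ge1$. Put*
$$\tau:=1-a,\qquad\sigma:=\sqrt{8\tau L/\pi},\qquad\Theta(P):=\sigma\sqrt{P\wedge L}-\tau(P\wedge L). \tag{2.10}$$
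*Then $\frac12\sqrt{\tau L(P\wedge L)}\le\Theta(P)\le L$, and for $p\in\Omega$,*
$$|\Delta(p)|\le C|p|\Big(1+\frac L{\gamma(p)|p|}\Big)^2\exp\{a(-\operatorname{Re}p)_+-\gamma(p)\Theta(|p|)\}. \tag{2.11}$$

**Proof.** The bounds on $\Theta$ follow from $\sqrt{8/\pi}>3/2$ and $\sigma^2/(4\tau)=2L/\pi$.

By (2.5), the function $d(a+t)/(1+t)$ is bounded by $8M$ in the right half-plane. It is bounded by $e^{-L}$ on $[0,\tau]$. The harmonic measure of this segment in the slit half-plane is $\varpi(t)=\frac2\pi\operatorname{Re}\arcsin(\tau/t)$. The two-constants theorem [13] gives
$$|d(a+t)|\le8M(1+|t|)e^{-L\varpi(t)}.$$

If $u=\sin(x+iy)$ with $0\le x\le\pi/2$, then $\operatorname{Re}u=\sin x\cosh y\le x(1+|u|)$. On the ray $\arg t=-\frac12\arg p$ it follows that
$$L\varpi(t)+\operatorname{Re}(pt)\ge\gamma(p)\Big\{\frac{\sigma^2}{4(|t|+\tau)}+|p||t|\Big\}\ge\gamma(p)\Theta(|p|). \tag{2.12}$$
The left side is also at least $\gamma(p)|p||t|$. Averaging the two bounds with weights $1-1/L$ and $1/L$ shows that it is at least $\gamma(p)\Theta(|p|)-1+\gamma(p)|p||t|/L$.

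Rotating the path of integration gives, for all $p\in\Omega$,
$$\frac{\Delta(p)}p=\int_0^ad(t)e^{-pt}dt+e^{-ap}\int_{\arg t=-\frac12\arg p}d(a+t)e^{-pt}dt.$$
The first integral is at most $\exp\{a(-\operatorname{Re}p)_+-L\}$ in modulus. Inserting the preceding bounds in the second proves (2.11). ∎

Since $h-R=\Delta/(K_1F_0)$, the lemma will show that $h$ and $R$ nearly agree where both are well behaved. We will join them by a cutoff and use the following standard consequence of the Cauchy–Pompeiu formula. If $H$ is Lipschitz on a disc $D$, then
$$E(p):=H(p)-\frac1\pi\int_D\frac{\bar\partial H(\zeta)}{p-\zeta}\,d^2\zeta\quad\text{is holomorphic in }D. \tag{2.13}$$

For the lower bounds we assume that $\xi$ has an absolutely continuous density $\psi$ with
$$I_\psi:=\int(\psi')^2/\psi<\infty. \tag{2.14}$$
The squared Hellinger distance between the laws of $(X,Y)$ under two pairs is then at most $I_\psi\|k_1*f_1-k_0*f_0\|^2/4$. Suppose that this norm is $o(n^{-1/2})$. The two-point bound [15, Chap. 2] then gives, for large $n$ and every estimator $T$,
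$$\max_{j=0,1}\mathbb E_j\|T-f_j\|^2\ge c\|f_1-f_0\|^2. \tag{2.15}$$
Such pairs are constructed with the following lemma.

**Lemma 2.3.** *Let $k$ satisfy (2.3), and let $\eta$ be real and integrable on $[0,\infty)$. Put*
$$\beta(t):=\int_0^\infty e^{-\lambda t}\eta(\lambda)\,d\lambda,\qquad B(p):=\int_0^\infty\frac{\eta(\lambda)}{p+\lambda}\,d\lambda.$$
*If $\int_{\mathbb R}|\beta(iy)|\,dy\le\varepsilon$, then $K/(1+B)$ is the transform of a kernel $\tilde k$, and $\tilde k*(f+\beta*f)=k*f$ for every integrable $f$.*

**Proof.** For $\operatorname{Im}p>0$ we have $B(p)=\int_0^{-i\infty}\beta(t)e^{-pt}dt$. Hence $|B|\le\varepsilon$ there, and on all of $\Omega$ by symmetry and continuity. The harmonic function $\arg(1+B)$ is bounded by $\pi\varepsilon$ and vanishes on $(0,\infty)$. By the maximum principle, $|\arg(1+B(p))|\le\varepsilon\arg p$ in the upper half-plane. So the argument of $K/(1+B)$ lies in $[-\arg p,0]$, and the criterion following (2.1) applies. The last assertion follows by taking Laplace transforms. ∎

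## 3. EXACT ERROR EXPONENT FOR INPUTS THAT END ABRUPTLY

Let $a=a(f)$ be the right endpoint of the support of $f$, and put $m(u):=\int_{a-u}^af$. For $A\ge2$, let $\mathcal F_A$ consist of the $f\in\mathcal F$ with
$$m(2u)\le A\,m(u)\qquad\text{for all }u>0. \tag{3.1}$$
Condition (3.1) holds for some $A$ whenever $f(a-u)\asymp u^r$ as $u\downarrow0$ for some $r\ge0$. In particular, it holds if $f$ jumps to zero. The time $a(f)$ is not assumed known. Define
$$\rho(f):=\min\{\operatorname{Re}\sqrt z:F(z)=0\},\qquad\kappa(f):=2\rho(f)\sqrt{(1-a(f))/\pi}. \tag{3.2}$$
Fix an integer $N\ge\log_2A$.

**Lemma 3.1.** *There is $0<\theta\le1/4$ such that all $f\in\mathcal F_A$ satisfy*
$$|F(p)|\ge c\,(1+|p|)^{-N}e^{a(-\operatorname{Re}p)_+} \tag{3.3}$$
*in the sector $\gamma(p)\le2\theta$. The class $\mathcal F_A$ is compact in $L^2$, and $a$, $\rho$, and $\kappa$ are positive and continuous on it.*

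**Proof.** By (3.1), $m(vu)\le Av^Nm(u)$ for $v\ge1$. In particular, $m(u)\ge u^N/A$ for $u\le1$. Put $\Phi(\lambda):=e^{-a\lambda}F(-\lambda)=\int e^{-\lambda u}dm(u)$. For $x>0$,
$$\Phi(x)\ge e^{-1}m(1/x)\ge c(1+x)^{-N},\qquad\int ue^{-xu}dm(u)\le\frac1x\sum_{j\ge1}je^{1-j}m(j/x)\le\frac{C\Phi(x)}x.$$
Hence $|\Phi(x+iy)-\Phi(x)|\le\Phi(x)/2$ when $|y|\le cx$. This proves (3.3).

The class $\mathcal F$ is compact. Suppose that $f_j\in\mathcal F_A$, $f_j\to f$, and $a(f_j)\to a$. Both (3.1) and the lower bound on $m$ pass to the limit, so $a(f)=a$ and $f\in\mathcal F_A$. This gives compactness of $\mathcal F_A$ and continuity of $a$.

The function $F$ has a zero, for otherwise Hadamard's theorem would make $f$ a point mass. By (3.3), every zero satisfies $\operatorname{Re}\sqrt z>2\theta|z|^{1/2}>0$. So the minimum in (3.2) is attained, and zeros with bounded $\operatorname{Re}\sqrt z$ lie in a fixed disc. Continuity of $\rho$ now follows from Hurwitz's theorem. ∎

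**Lemma 3.2.** *For every $\varepsilon>0$ there is $L_0$ with the following property. Let $k_0,k_1\in\mathcal K$ and $f_0\in\mathcal F_A$, and let $f_1\in\mathcal F$ vanish beyond $a=a(f_0)$. If $|d|\le e^{-L}$ on $[0,1]$ with $L\ge L_0$, then, with $\sigma$ as in (2.10),*
$$\|f_1-f_0\|+\|Jk_1-Jk_0\|\le\exp\{-(\rho(f_0)-4\varepsilon)\sigma\}. \tag{3.4}$$

**Proof.** We may assume that $4\varepsilon<\min_{\mathcal F_A}\rho$. Constants may depend on $\varepsilon$. Write
$$\rho=\rho(f_0),\qquad\delta:=e^{-(\rho-3\varepsilon)\sigma},\qquad\Lambda:=\exp(L^{3/4}).$$
Every fixed negative power of $\Lambda$ is $o(\delta)$. Consider two neighborhoods of $(-\infty,0]$:
$$U':=\{\operatorname{Re}\sqrt p\le\rho-2\varepsilon\}\cup\{\gamma\le\theta\},\qquad U:=\{\operatorname{Re}\sqrt p\le\rho-\varepsilon\}\cup\{\gamma\le2\theta\}.$$
The part of $U$ outside the sector is bounded, and $F_0$ has no zeros in $U$. By the compactness and continuity in Lemma 3.1, (3.3) holds on all of $U$ with a constant independent of $f_0$. Since $|F_1(p)|\le e^{a(-\operatorname{Re}p)_+}$, this and (2.2) give
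$$|h|\le C(1+|p|)^N\ \text{ on }U,\qquad|R|\le C(1+|p|)\ \text{ off }U'. \tag{3.5}$$

Off $U'$, (2.2) and (2.11) give
$$|F_1-RF_0|=|\Delta/K_1|\le CL^2(1+|p|)^2\exp\{a(-\operatorname{Re}p)_+-\gamma(p)\Theta(|p|)\}.$$
There the exponent $\gamma(p)\Theta(|p|)$ is at least $(\rho-2\varepsilon)\sigma-L^{1/4}$ if $|p|\le L^{1/4}$. It is at least $cL^{5/8}$ if $L^{1/4}\le|p|\le L$, and at least $cL$ if $|p|\ge L$. For large $L$ we conclude that
$$|F_1-RF_0|\le\delta(1+|p|)^{-N-3}e^{a(-\operatorname{Re}p)_+},\qquad p\notin U',\ |p|\le\Lambda. \tag{3.6}$$

The distance from $U'$ to the complement of $U$ is bounded below. Choose $0\le\chi\le1$ with bounded Lipschitz constant, symmetric under conjugation, equal to $1$ on $U'$ and to $0$ off $U$. Put
$$H:=\chi h+(1-\chi)R.$$
By (3.3) and (3.6), $\bar\partial H=(h-R)\bar\partial\chi=O(\delta(1+|p|)^{-3})$ on $|p|<\Lambda$. By (2.13), $H=E+O(\delta)$ on this disc, where $E(p)=\sum e_jp^j$ is holomorphic with real coefficients.

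We show that $E$ is nearly constant on a smaller disc. Put $\Lambda_1:=\Lambda^{1/(2N+2)}$ and $\Lambda_2:=\Lambda_1^{1/4}$. By (3.5) and Cauchy's estimates, $|e_j|\le C\Lambda^{N-j}$. So the terms with $j>N$ sum to $O(\Lambda^{-1/2})$ on $|p|\le\Lambda_1$.

On the positive axis $\chi$ has bounded support, so (3.5) gives $|E|\le C\Lambda_1$ on $[0,\Lambda_1]$. Equivalence of norms on polynomials of degree $N$ then yields $|e_j|\le C\Lambda_1^{1-j}$ for $j\le N$. Since $H(0)=1$, we obtain
$$H(p)=1+e_1p+O(\delta),\qquad|p|\le\Lambda_2.$$
The function $H$ is positive on the real axis, because both inputs are nonnegative. Taking $p=\pm\Lambda_2$ gives $|e_1|\le2/\Lambda_2$. Hence $H=1+O(\delta)$ for $|p|\le\Lambda_2^{1/2}$.

The line $\operatorname{Re}p=x_0:=1+\max_{\mathcal F_A}\rho^2$ lies outside $U$, so $H=R$ on it. On the part of this line with $|p|\le\Lambda_2^{1/2}$, (3.6) gives
$$|F_1-F_0|\le C\delta\big(|F_0|+|p|^{-1}\big),\qquad|K_1-K_0|=|K_1||1-R|\le C\delta.$$
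On the rest of the line, the $L^2$ norms of $F_j(p)$ and $K_j(p)/p$ are bounded by a negative power of $\Lambda$. This is because $\|e^{-x_0t}f_j\|_s\le C$ and $|K_j|\le C$ there. Plancherel's theorem bounds the left side of (3.4) by $C\delta$, which suffices for large $L$. ∎

**Theorem 3.1.** *Let $(\hat k,\hat f)$ be the minimum distance estimator over $\mathcal K\times\mathcal F_A$. Uniformly over $(k,f)\in\mathcal K\times\mathcal F_A$, as $n\to\infty$,*
$$\mathbb E\|\hat f-f\|^2+\mathbb E\|J\hat k-Jk\|^2\le\exp\{-(2\kappa(f)-o(1))\sqrt{\log n}\}. \tag{3.7}$$

**Proof.** Outside the event in (2.9), apply Lemma 3.2 with $L=L_n$, taking for $f_0$ whichever of $f$ and $\hat f$ ends later. Since $\rho$ is bounded below, $\|\hat f-f\|\to0$ uniformly. Since $\kappa$ is uniformly continuous, $\kappa(f_0)=\kappa(f)+o(1)$. Finally, $\rho(f_0)\sigma=\kappa(f_0)\sqrt{2L_n}$, and $\varepsilon$ is arbitrary. ∎

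The constant in (3.7) cannot be improved, even if the pair is known to lie in an arbitrarily small neighborhood. Fix $(k,f)\in\mathcal K\times\mathcal F_A$ such that
$$M^{-1}<K(1)<M,\qquad\|f\|_s<M,\qquad a(f)<b,\qquad f\in\mathcal F_{A'}\ \text{ for some }2\le A'\le2^{-s-2}A. \tag{3.8}$$
Any kernel, together with any density of finite Sobolev norm that ends abruptly before time $1$, satisfies (3.8) once $M$, $A$, and $b$ are large enough. Put
$$\mathcal R_n(r):=\inf_T\sup\mathbb E\|T-\tilde f\|^2,$$
where the supremum runs over the pairs $(\tilde k,\tilde f)\in\mathcal K\times\mathcal F_A$ with $\|\tilde f-f\|+\|J\tilde k-Jk\|\le r$.

**Theorem 3.2.** *Assume (2.14) and (3.8). Then*
$$\liminf_{n\to\infty}\frac{\log\mathcal R_n(r)}{\sqrt{\log n}}\ge-2\kappa(f)\ \text{ for every }r>0,\qquad\lim_{r\downarrow0}\limsup_{n\to\infty}\frac{\log\mathcal R_n(r)}{\sqrt{\log n}}=-2\kappa(f). \tag{3.9}$$

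**Proof.** By Theorem 3.1 and the continuity of $\kappa$, only the first assertion needs proof. Write $a=a(f)$ and $L=\frac12\log n$, and let $\tau,\sigma$ be as in (2.10). Let $z_0$ be a zero of $F$ attaining the minimum in (3.2).

*Step 1: a convenient center.* Let $w$ be the probability density on $[0,\ell]$ proportional to $\{t(\ell-t)\}^{\lceil s\rceil}$. Then $\|w\|_s<\infty$. Since $w(\ell-2v)\le2^{\lceil s\rceil}w(\ell-v)$ for $v>0$, convolution with $w$ multiplies the constant in (3.1) by at most $2^{\lceil s\rceil+1}<2^{s+2}$. Put
$$f_\sharp:=(1-\varepsilon)f+\varepsilon a^{-1}1_{[0,a]},\qquad f_0:=f_\sharp*w,\qquad K_0(p):=K(p)^{1-2\varepsilon}p^{-\varepsilon}.$$
Then $k_0$ is a kernel satisfying (2.3). As $\varepsilon\downarrow0$, $Jk_0\to Jk$ uniformly on $[0,1]$, by the continuity theorem for Laplace transforms.

Choose first $\ell$ and then $\varepsilon$ small. The pair $(k_0,f_0)$ is then within $r/2$ of $(k,f)$, and it satisfies the constraints involving $M$, $A$, and $b$ with room to spare. By Hurwitz's theorem, $F_\sharp$ has a zero $z$ as close to $z_0$ as we wish, with $W(z)\ne0$. These choices do not depend on $n$.

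*Step 2: an almost invisible tail.* For $\operatorname{Re}t\ge0$ define
$$q(t):=e^{-L}\cosh\Big(\frac{2L}\pi\arccos\frac\tau t\Big)\frac{t^3}{(1+t)^5},\qquad q(0):=0. \tag{3.10}$$
Across $(0,\tau)$ the arccosine only changes sign, so $q$ is holomorphic in the open half-plane. With $\varpi$ as in the proof of Lemma 2.2,
$$|q(t)|\le|1+t|^{-2}e^{-L\varpi(t)}.$$
In particular, $|q|\le e^{-L}$ on $[0,\tau]$.

On the imaginary axis, the first and second derivatives of $\arccos(\tau/t)$ are $O(|t|^{-1})$ and $O(|t|^{-2})$. Hence $q(iy)$ is twice continuously differentiable, and $|q^{(j)}(iy)|\le CL^2(1+|y|)^{-2}$ for $j\le2$. By the Paley–Wiener theorem,
$$q(t)=\int_0^\infty e^{-\lambda t}\nu(\lambda)\,d\lambda,$$
where $\nu$ is real, vanishes on the negative axis, and satisfies $\|\lambda^j\nu\|_{H^1(\mathbb R)}\le CL^2$ for $j\le2$.

Let $\Phi(\lambda):=\int_0^ae^{-\lambda u}f_\sharp(a-u)\,du$. For $\lambda\ge0$ we have $\Phi\ge c/(1+\lambda)$ and $|\Phi'|\le\Phi$. Take $\eta:=L^{-3}\nu/\Phi$ in Lemma 2.3. Its norms in $H^1(\mathbb R)$ and $L^1(\mathbb R)$ are $O(1/L)$. Hence so are $\int|\beta(iy)|dy$ and $\sup_{t\ge0}|\beta(t)|$, and the lemma applies to $k_0$ for large $n$. By construction,
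$$(\beta*f_\sharp)(a+t)=\int_0^\infty e^{-\lambda t}\eta(\lambda)\Phi(\lambda)\,d\lambda=L^{-3}q(t),\qquad t\ge0. \tag{3.11}$$

*Step 3: the second pair.* With $Z$ a normalizing constant, put
$$f_\flat:=Z^{-1}(f_\sharp+\beta*f_\sharp)1_{[0,a]},\qquad f_1:=f_\flat*w,\qquad K_1:=\frac{ZK_0}{1+B}.$$
Since $f_\sharp\ge\varepsilon/a$ on $[0,a]$, we have $Z=1+O(1/L)$ and $f_\flat=f_\sharp(1+O(1/L))$ pointwise. Thus $f_1=f_0(1+O(1/L))$ pointwise, and $\|f_1-f_0\|_s\le C\|w\|_s/L$. Also $K_1\to K_0$ on $(0,\infty)$. For large $n$, both pairs therefore belong to the set defining $\mathcal R_n(r)$.

By Lemma 2.3 and (3.11), the two outputs differ only through the discarded tail $L^{-3}q(t-a)$. On $[0,1]$ their difference is $O(L^{-3}e^{-L})=o(n^{-1/2})$, so (2.15) applies.

*Step 4: separation of the inputs.* From (3.11) and analytic continuation to $\Omega$,
$$ZF_\flat(p)=(1+B(p))F_\sharp(p)-L^{-3}e^{-ap}Q(p),\qquad Q(p):=\int_{\arg t=-\frac12\arg p}q(t)e^{-pt}dt.$$
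Evaluating at the zero $z$ of $F_\sharp$ gives
$$\|f_1-f_0\|\ge c|F_1(z)-F_0(z)|\ge cL^{-3}|Q(z)|. \tag{3.12}$$

In $Q(z)$ substitute $t=v\sigma/(2\sqrt z)$, $v>0$. For $1/2\le v\le2$ we have $|t|\asymp\sqrt L$, and so $\frac{2L}\pi\arcsin(\tau/t)=\sigma^2/(4t)+O(L^{-1/2})$. Therefore
$$q(t)e^{-zt}=\frac{1+O(L^{-1/2})}{2t^2}\exp\Big\{-\frac{\sigma\sqrt z}2\Big(v+\frac1v\Big)\Big\}.$$
Since $\operatorname{Re}\sqrt z>0$, Laplace's method at $v=1$ applies. It shows that this range contributes a term whose modulus is of exact order $\sigma^{-3/2}e^{-\sigma\operatorname{Re}\sqrt z}$. The integral of the absolute value has the same order, so the relative error $O(L^{-1/2})$ is harmless.

By the first inequality in (2.12), the remaining values of $v$ contribute $O(\sigma e^{-1.2\,\sigma\operatorname{Re}\sqrt z})$. Hence (3.12) gives
$$\|f_1-f_0\|\ge cL^{-4}e^{-\sigma\operatorname{Re}\sqrt z}.$$
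Apply (2.15), note that $\sigma\operatorname{Re}\sqrt{z_0}=\kappa(f)\sqrt{\log n}$, and let $z\to z_0$. ∎

**Remark 3.1.** The rectangular pulse $a^{-1}1_{[0,a]}$ has finite Sobolev norm for $s<1/2$. The zeros of its transform are $2\pi ij/a$, $j\ne0$, so $\rho=\sqrt{\pi/a}$. The optimal MISE in the sense of (3.9) is
$$\exp\Big\{-(4+o(1))\sqrt{\frac{1-a}a\log n}\Big\}.$$
It depends only on the ratio of the time observed after the pulse to the duration of the pulse.

**Remark 3.2.** The exponent involves neither the kernel nor $s$. In particular, it is the same for all Abel indices, in contrast with the rates for known kernels in [7].

## 4. OPTIMAL ERROR RATE FOR GENERAL INPUTS

Without (3.1) there is no zero-free sector common to all inputs. Nonnegativity still provides a zero-free strip about the real axis, and this is enough for uniform consistency.

**Lemma 4.1.** *Let $k_0,k_1\in\mathcal K$, and let $f_0,f_1$ be probability densities on $[0,b]$. If $|d|\le e^{-L}$ on $[0,1]$ and $L\ge L_0(b,M)$, then*
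$$|F_1(i\omega)-F_0(i\omega)|\le C\,\frac{1+|\omega|}L\,|F_0(i\omega)|+CL^{-2},\qquad|\omega|\le L. \tag{4.1}$$

**Proof.** For real $x$ put $\varphi_j(x):=\log F_j(-x)$ and $\varphi:=\log(e^{\varphi_0}+e^{\varphi_1})$. These are cumulant functions of positive measures on $[0,1]$. Each has first and second derivatives in $[0,1]$, and its second derivative has integral at most $1$. By (2.2),
$$cL^{-2}\le|K_j(p)|\le CL\qquad\text{if }|\operatorname{Im}p|\ge1/4,\ |p|\le3L. \tag{4.2}$$
For $r\ge1$ define $V_r(x):=\int\log_+(r/|x-x'|)\,\varphi''(x')\,dx'$. The bounds on $\varphi''$ and Jensen's inequality give
$$V_r(x)\le\log r+2,\qquad\int_{-r}^re^{V_r(x)/2}dx\le6r. \tag{4.3}$$

*Step 1: a bound near the real axis.* We claim that there are $c_0,c_1\in(0,1)$ such that
$$\log|\Delta(-x+iy)|\le\varphi(x)+C\log L+\big(y-\tfrac14\big)\big\{V_r(x)-c_1\sqrt{L/r}\big\} \tag{4.4}$$
whenever $L^{0.9}\le r\le c_0L$, $|x|\le r$, and $1/2\le y\le L^{0.1}$.

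On the upper half-disc $|\zeta|\le r$, consider the subharmonic function
$$u(\zeta):=\log|\Delta(-x+i/4+\zeta)|-\varphi(x)+\varphi'(x)\operatorname{Re}\zeta-C\log L.$$
Put $D(v):=\varphi(x-v)-\varphi(x)+\varphi'(x)v$, which lies in $[0,|v|]$. By (4.2), $u(\zeta)\le D(\operatorname{Re}\zeta)$ if $C$ is large enough. Taylor's formula with integral remainder gives $\int_{-r}^rD(v)v^{-2}dv\le V_r(x)$. On the middle half of the circular arc, (2.11) gives $u\le Cr-c\sqrt{Lr}$.

Now evaluate at $\zeta=iy'$, where $y'=y-1/4$. From this point, harmonic measure has density at most $y'/(\pi v^2)$ on the diameter. The arc and its middle half both have harmonic measure comparable to $y'/r$. Hence
$$u(iy')\le y'\{V_r(x)+C-c\sqrt{L/r}\},$$
which is (4.4) if $c_0$ is small.

*Step 2: low frequencies.* Take $r=\Lambda:=L^{0.95}$. By (4.3), (4.4), and symmetry, $|\Delta(-x+iy)|\le L^{-10}e^{\varphi(x)}$ for $|x|\le\Lambda$ and $1/2\le|y|\le1$.

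For $|y|\le1$, nonnegativity gives $|\arg F_j(-x+iy)|\le1$ and $|F_j(-x+iy)|\ge e^{\varphi_j(x)}/2$. With (4.2), it follows that $h/R=1+O(L^{-8})$ where $1/2\le|y|\le1$ and $|x|\le\Lambda$. Since $|\arg h|\le2$ and $|\arg R|<\pi$, the principal logarithms also differ by $O(L^{-8})$ there.

Let $\chi(y)$ be a fixed smooth cutoff with values in $[0,1]$, equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$. Put
$$H:=\chi\log h+(1-\chi)\log R.$$
By (2.13), $H=E+O(L^{-3})$ on $|p|<\Lambda$, where $E$ is holomorphic and $|\operatorname{Im}E|\le4$. Thus $|E''|\le C\Lambda^{-2}$ on $|p|\le\Lambda/2$. Since $H(0)=0$,
$$H(p)=E'(0)p+O(|p|L^{-1}+L^{-3}),\qquad|p|\le2L^{0.9}. \tag{4.5}$$

*Step 3: higher frequencies.* Fix $y=L^{0.1}$ and put $\vartheta(x):=\arg R(-x+iy)$. Let $L^{0.9}\le r\le c_0L$. Call $x\in[-r,r]$ good if
$$V_r(x)\le\tfrac12c_1\sqrt{L/r}\qquad\text{and}\qquad y^2(\varphi_0''+\varphi_1'')(x)\le1.$$
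By (4.3), the other points have measure at most $6re^{-c\sqrt{L/r}}+2y^2$.

At a good point, (4.4) gives $|\Delta(-x+iy)|\le L^{-10}e^{\varphi(x)}$. Expanding the characteristic function of the tilted density $e^{xt-\varphi_j(x)}f_j(t)$ about its mean gives
$$F_j(-x+iy)=e^{\varphi_j(x)-iy\varphi_j'(x)}(1+\epsilon_j),\qquad|\epsilon_j|\le\tfrac12y^2\varphi_j''(x)\le\tfrac12.$$
So again $h/R=1+O(L^{-8})$. Write $S:=\varphi_1-\varphi_0$. Comparing moduli and arguments shows that, at good points,
$$|S|\le C\log L,\qquad|\vartheta|\le y|S'|+Cy^2(\varphi_0''+\varphi_1'')+CL^{-8}. \tag{4.6}$$

Cover $[-r,r]$ by $O(\sqrt L)$ consecutive intervals of length $\sqrt L$. If $S'$ has no zero in such an interval $I$, then $S$ is monotone there. In that case the integral of $|S'|$ over the good points of $I$ is $O(\log L)$. Otherwise, $\int_I|S'|\le\sqrt L\int_I|S''|$. Summing over $I$, the integral of $|S'|$ over all good points is $O(\sqrt L\log L)$. With (4.6) and $|\vartheta|<\pi$, this yields
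$$\int_{-r}^r|\vartheta(x)|\,dx\le Cre^{-c\sqrt{L/r}}+CL^{0.7}. \tag{4.7}$$

The function $\log R$ has bounded imaginary part. Differentiating the Schwarz formula in the half-plane $\operatorname{Im}p>y$ gives, for $\omega\ge L^{0.9}$,
$$|(\log R)'(i\omega)|\le C\int\frac{|\vartheta(x)|\,dx}{x^2+L^{1.8}}\le C\sum_{r=2^jL^{0.9},\ j\ge0}\frac1{r^2}\int_{-r}^r|\vartheta|\le\frac CL. \tag{4.8}$$
In the last step we used (4.7) for $r\le c_0L$ and $|\vartheta|<\pi$ for larger $r$.

*Step 4: conclusion.* Apply (4.5) and (4.8) to the increment of $H=\log R$ between $iL^{0.9}$ and $2iL^{0.9}$. This gives $E'(0)=O(1/L)$. The same two estimates, with symmetry, then give $|H(i\omega)|\le C(1+|\omega|)/L$ for all real $\omega$.

For $|\omega|\le1$ we have $H=\log h+O(L^{-8})$, and (4.1) follows. For $1\le|\omega|\le L$ we have $F_1=e^HF_0+\Delta/K_1$. The last term is $O(L^{-2})$ by (2.11) and (4.2), and (4.1) follows again. ∎

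**Theorem 4.1.** *The minimum distance estimator over $\mathcal K\times\mathcal F$ satisfies*
$$\sup_{\mathcal K\times\mathcal F}\mathbb E\|\hat f-f\|^2=O\big((\log n)^{-2\min(s,1)}\big)\qquad\text{as }n\to\infty. \tag{4.9}$$

**Proof.** Outside the event in (2.9), apply Lemma 4.1 with $L=L_n$. By Plancherel's theorem, the frequencies $|\omega|\le L$ contribute $O(L^{-2\min(s,1)}+L^{-3})$ to $\|\hat f-f\|^2$. The others contribute $O(L^{-2s})$, because both functions lie in $\mathcal F$. ∎

**Theorem 4.2.** *Assume (2.14), and let $M$ exceed a constant depending only on $b$ and $s$. Then, for large $n$,*
$$\inf_T\sup_{\mathcal K\times\mathcal F}\mathbb E\|T-f\|^2\ge c(\log n)^{-2\min(s,1)}. \tag{4.10}$$

**Proof.** Let $K_0(p)=p^{\alpha-1}$ for any $0<\alpha<1$, and put $\Lambda:=(4/b)\log n$. Fix a smooth density $f_*$ supported in $(0,b/2)$. If $s\ge1$, take $f_0=f_*$. If $s<1$, let $f_0$ be the density proportional to $f_*(t)(1+\Lambda^{-s}\cos\Lambda t)$. In both cases $\|f_0\|_s$ is bounded in $n$.

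In Lemma 2.3 take $\eta(\lambda)=\eta_0(\lambda/\Lambda)$, where $\eta_0\ge0$ is smooth, nonzero, and supported in $[1,2]$. The integral $\int|\beta(iy)|dy$ does not depend on $\Lambda$, so the lemma applies for a fixed small $\eta_0$. Moreover $\beta\ge0$, and $B(0)=\int\beta$ does not depend on $\Lambda$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ up to $3b/4$ and to $0$ beyond $b$. With $Z$ a normalizing constant, put
$$f_1:=Z^{-1}\chi\cdot(f_0+\beta*f_0),\qquad K_1:=\frac{ZK_0}{1+B}.$$
For $t\ge3b/4$, the $j$th derivative of $\beta*f_0$ is $O(\Lambda^{j+1}e^{-\Lambda(t-b/2)})$, and $e^{-\Lambda b/4}=1/n$. So the part removed by $\chi$ is $o(n^{-1/2})$ in $\|\cdot\|_s$ and in $L^1((1+t)dt)$.

It follows that $Z=1+B(0)+o(n^{-1/2})$, that $K_1(1)\to1$, and that $\|f_1\|_s\le\|f_0\|_s+o(1)$. Both pairs thus lie in $\mathcal K\times\mathcal F$ for large $n$, and their outputs differ by $o(n^{-1/2})$ in norm.

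The means of $f_1$ and $f_0$ differ by $Z^{-1}\int t\beta(t)\,dt+o(n^{-1/2})\ge c/\Lambda$. If $s<1$, then in addition
$$|F_1(i\Lambda)-F_0(i\Lambda)|=\frac{|B(i\Lambda)-B(0)|}{1+B(0)}\,|F_0(i\Lambda)|+o(n^{-1/2})\ge c\Lambda^{-s},$$
because $\operatorname{Im}B(i\Lambda)$ is a nonzero constant. Hence $\|f_1-f_0\|\ge c\Lambda^{-\min(s,1)}$, and (2.15) completes the proof. ∎

**Remark 4.1.** The last proof explains why smoothness beyond one derivative brings no gain. A delay of order $1/\log n$ can be moved from the kernel to the input almost without trace. The delayed input has an exponentially fading end, which (3.1) excludes.

**Remark 4.2.** Lemmas 3.2 and 4.1 are deterministic. The upper bounds therefore hold in any sampling scheme in which the integrated output can be estimated with mean squared supremum error $O(1/n)$. The criterion (2.8) is convex in each of its two arguments but not jointly, and we do not address its efficient minimization.

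## REFERENCES

1. F. Abramovich, M. Pensky, and Y. Rozenholc, Laplace deconvolution with noisy observations, *Electron. J. Stat.* **7** (2013), 1094–1128.
2. S. Avdonin and L. Pandolfi, A linear algorithm for the identification of a weakly singular relaxation kernel using two boundary measurements, arXiv:1609.07918.
3. H. J. Brown and Y. Grabovsky, On feasibility of extrapolation of completely monotone functions, *SIAM J. Math. Anal.* **56** (2024).
4. C. Butucea and C. Matias, Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model, *Bernoulli* **11** (2005), 309–340.
5. A. Delaigle and P. Hall, Methodology for non-parametric deconvolution when the error distribution is unknown, *J. Roy. Statist. Soc. Ser. B* **78** (2016), 231–252.
6. D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition, *Appl. Comput. Harmon. Anal.* **2** (1995), 101–126.
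7. J. Garza, P. Hall, and F. H. Ruymgaart, A new method of solving noisy Abel-type equations, *J. Math. Anal. Appl.* **257** (2001), 403–419.
8. E. Gassiat, S. Le Corff, and L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, *Ann. Statist.* **50** (2022), 303–323.
9. M. Hoffmann and M. Reiss, Nonlinear estimation for linear inverse problems with error in the operator, *Ann. Statist.* **36** (2008), 310–336.
10. J. Janno and Y. Kian, Inverse source problem with a posteriori boundary measurement for fractional diffusion equations, *Math. Methods Appl. Sci.* **46** (2023).
11. R. G. Lane and R. H. T. Bates, Automatic multidimensional deconvolution, *J. Opt. Soc. Amer. A* **4** (1987), 180–188.
12. A. Meister, Deconvolving compactly supported densities, *Math. Methods Statist.* **16** (2007), 63–76.
13. T. Ransford, "Potential Theory in the Complex Plane," Cambridge Univ. Press, Cambridge, 1995.
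14. R. L. Schilling, R. Song, and Z. Vondraček, "Bernstein Functions: Theory and Applications," 2nd ed., de Gruyter, Berlin, 2012.
15. A. B. Tsybakov, "Introduction to Nonparametric Estimation," Springer, New York, 2009.
16. T. Vareschi, Noisy Laplace deconvolution with error in the operator, arXiv:1303.7437.
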